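# Parabolic Directional Differentiability of Every Order in the Hadamard Sense of Circular Cone Functions and Equivariant Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Tang and Chen proved that a circular cone function is parabolic second-order directionally differentiable in the Hadamard sense exactly when its scalar generator is. We extend this equivalence to every order. We also extend it to all mappings that are equivariant under a proper linear action of a Lie group, provided that the normal forms make up a convex set and depend on the point in a locally Lipschitz way. The equivariant mapping itself need not be Lipschitz. For a compact group and a closed convex set of normal forms, the Lipschitz condition is also necessary for the equivalence to hold at all orders, and it is not automatic. The results apply to spectral operators of matrices and of Euclidean Jordan algebras, and to the polar and Williamson decompositions. We obtain exact formulas for the derivatives and for the associated tangent sets of every order.

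**Keywords** Parabolic derivative · Circular cone · Spectral operator · Equivariant mapping · Higher-order tangent set

**Mathematics Subject Classification** 49J52 · 90C30 · 15A18 · 57S15

## 1 Introduction

Parabolic derivatives go back to Ben-Tal and Zowe [1] and are a standard tool in second-order optimality conditions [2]. In conic programming, one needs them for mappings defined through a spectral decomposition. Zhou, Tang and Chen [3, Theorem 3.3] showed that parabolic second-order directional differentiability in the Hadamard sense passes from a scalar function to its circular cone function and back. Second-order results are also known for eigenvalues [4], and for singular values and symmetric matrix functions with a scalar generator [5]; see [6] for a recent application. For spectral operators, whose generator is vector-valued, Ding, Sun, Sun and Toh [7] proved the corresponding equivalence at first order. Second-order variational properties of spectral sets and spectral functions are studied in [8,9].

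Each of these results concerns order one or two and a particular decomposition. In this paper, we determine for which decompositions the equivalence holds at all orders. A circular cone function commutes with the rotations about the axis of the cone, so it is determined by its restriction to a half-plane. More generally, let a compact group act linearly, and let a closed convex set meet each orbit exactly once. Our main result, Theorem 3.2, says that parabolic differentiability of every order passes from this set to the whole space, for all equivariant mappings, if and only if the normal form mapping is Lipschitz near the point in question. Sufficiency holds for proper actions of noncompact groups too. The theorem of [3] is the case of order two, the half-plane and a scalar generator. To our knowledge, the resulting equivalence for general spectral operators is new already at order two.

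Along an analytic curve of symmetric matrices, Rellich's theorem provides analytic eigenvalues and eigenvectors [10]. The Hadamard sense, however, allows an arbitrary error $o(t^k)$, under which eigenvectors can jump, and we have no Lipschitz bound on the mapping to absorb this error. We therefore describe all group elements that nearly fix a curve, and show that they nearly fix the expansion of the mapping as well. The device of repeatedly passing to a slice and dividing by $t$ comes from the curve lifting theory of Alekseevsky, Kriegl, Losik and Michor [11]. A first-order relative of Lemma 3.3, and a connectedness argument like the one in Theorem 3.2(b), appear in [12].

## 2 Preliminaries

Let $m\ge2$ and $0<\theta<\pi/2$. The circular cone is $\mathcal L_\theta:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\tan\theta\}$. Write $x_2=\|x_2\|\bar x_2$ with $\|\bar x_2\|=1$, and put
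$$\lambda_1(x):=x_1-\|x_2\|\cot\theta,\qquad u_x^{(1)}:=(\sin^2\theta,\,-\sin\theta\cos\theta\,\bar x_2),$$
$$\lambda_2(x):=x_1+\|x_2\|\tan\theta,\qquad u_x^{(2)}:=(\cos^2\theta,\,\sin\theta\cos\theta\,\bar x_2).$$
The circular cone function generated by $f:\mathbb R\to\mathbb R$ is
$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}.\tag{1}$$

Throughout, $V$ and $W$ are finite-dimensional real vector spaces. For a smooth curve $c$, we write $c_j$ for its $j$th Taylor coefficient at $0$ and $[c]_j$ for its Taylor polynomial of order $j$. Let $\mathcal P_k(x)$ be the set of curves $c(t)=x+tc_1+\dots+t^kc_k$. A mapping $J:\mathcal P_k(x)\to\mathcal P_k(z)$ is *triangular* if $[J(c)]_j$ depends only on $[c]_j$ for each $j\le k$.

**Definition 2.1** Let $x\in D\subset V$ and $k\ge1$. A mapping $\psi:D\to W$ is *parabolic $k$th-order directionally differentiable in the Hadamard sense* at $x$, or briefly $H^k$ at $x$, if there is a triangular mapping $J^k\psi:\mathcal P_k(x)\to\mathcal P_k(\psi(x))$ such that, for every $c\in\mathcal P_k(x)$,
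$$t_n\downarrow0,\quad y_n\in D,\quad y_n=c(t_n)+o(t_n^k)\quad\Longrightarrow\quad \psi(y_n)=J^k\psi(c)(t_n)+o(t_n^k).\tag{2}$$

The polynomial $J^k\psi(c)$ is unique as soon as one such sequence exists. If $D$ is a neighborhood of $x$, then $H^1$ is Hadamard directional differentiability, and $H^2$ is exactly the notion used in [3], with
$$J^2\psi\big(x+td+\tfrac12t^2w\big)=\psi(x)+t\psi'(x;d)+\tfrac12t^2\psi''(x;d,w).$$
Smooth mappings are $H^k$, and the property is preserved by sums, restrictions and compositions. A mapping that is Lipschitz on a neighborhood of $x$ is $H^k$ at $x$ once it has a one-sided expansion of order $k$ along every $c\in\mathcal P_k(x)$. Indeed, the Lipschitz bound then gives both (2) and triangularity.

Let a Lie group $G$, with Lie algebra $\mathfrak g$, act linearly on $V$ and $W$. Let $\Omega\subset V$ be an invariant open set on which the action is *proper*, that is, $\{g:gQ\cap Q\neq\emptyset\}$ is compact for every compact $Q\subset\Omega$. For compact $G$, we may take $\Omega=V$. We write $G_x$ for the stabilizer of $x$ and $V^K$ for the fixed subspace of a subgroup $K$. A mapping $F:\Omega\to W$ is *equivariant* if $F(gy)=gF(y)$ for all $g$ and $y$. Such a mapping is $H^k$ at $gx$ if and only if it is $H^k$ at $x$.

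**Definition 2.2** Let $x\in\Sigma\subset\Omega$. The *transfer principle of order $k$* holds for $\Sigma$ at $x$ if, for every representation $W$ and every equivariant $F:\Omega\to W$,
$$F\text{ is }H^k\text{ at }x\iff F_\Sigma:=F|_\Sigma\text{ is }H^k\text{ at }x.$$

Only "$\Leftarrow$" is at issue. We call $\Sigma$ a *cross-section* if it meets each orbit in $\Omega$ exactly once. The *normal form* $\gamma(y)$ is then the point of $\Sigma\cap Gy$.

**Example 2.1** In each case below, $\Sigma$ is a convex cross-section and $\gamma$ is locally Lipschitz.

(a) The group $O(m-1)$ acts on the second component of $\mathbb R\times\mathbb R^{m-1}$, and $\gamma(x)=(x_1,\|x_2\|\omega_0)$ for a fixed unit vector $\omega_0$. Every $f^{\mathcal L_\theta}$ is equivariant.

(b) A *normal decomposition system* [13] consists of a closed group of orthogonal transformations and a normal form mapping with $\langle y,z\rangle\le\langle\gamma(y),\gamma(z)\rangle$ for all $y,z$. Then $\Sigma$ is a closed convex cone [13], and the inequality makes $\gamma$ nonexpansive. This covers (a), the eigenvalue and singular value decompositions, simple Euclidean Jordan algebras [14], and products of these.

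(c) The group $O(m)$ acts on $\mathbb R^{m\times m}$ by left multiplication, $\Sigma$ is the positive semidefinite cone, and $\gamma(X)=(X^TX)^{1/2}$. This mapping is $\sqrt2$-Lipschitz in the Frobenius norm [15].

(d) The symplectic group acts by $X\mapsto gXg^T$ on the set $\Omega$ of positive definite $2m\times2m$ matrices, and the action is proper. By Williamson's theorem [16], the matrices $\operatorname{Diag}(d,d)$ with $d_1\ge\dots\ge d_m>0$ form a cross-section. The $d_j$ are the positive eigenvalues of the Hermitian matrix $\mathrm iX^{1/2}\Theta X^{1/2}$, where $\Theta$ is the standard symplectic matrix. Hence they are locally Lipschitz.

We use the following standard facts when $G$ is compact and the inner product is invariant [17, Chapter IV]. There are finitely many conjugacy classes of stabilizers. One class, called principal, has the property that every stabilizer contains one of its members. The set $V^\circ$ of points with principal stabilizer is open and dense, and $V^\circ/G$ is a manifold without boundary. For $a\in V^\circ$, the group $G_a$ fixes $(\mathfrak ga)^\perp$ pointwise. In addition, the image of $G$ in $GL(V)$ is a real algebraic set [18].

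We also use the curve selection lemma [19, Proposition 8.1.13]: each point in the closure of a semialgebraic set is the value at $0$ of an analytic curve that lies in the set for small $t>0$.

## 3 Higher-Order Directional Derivative

Fix $x\in\Omega$. Since $G_x$ is compact, we may choose a $G_x$-invariant inner product on $V$. By properness, the group elements that send a point near $x$ to a point near $x$ lie in a fixed compact set. These elements and their inverses are therefore uniformly bounded on $V$ and $W$. We use this fact freely.

A *frame* is a smooth curve $u$ in $G$, defined near $0$, with $u(0)\in G_x$. For smooth curves $a,c$ through $x$, write $c\sim_ka$ if $[uc]_k=[a]_k$ for some frame $u$. This is an equivalence relation.

Given $b\in\mathcal P_k(x)$, put $G_{-1}:=G$ and, for $0\le j\le k$,
$$G_j:=\{g\in G_{j-1}:gb_j=b_j\},\qquad T_j:=\mathfrak g_{-1}b_0+\mathfrak g_0b_1+\dots+\mathfrak g_{j-1}b_j,$$
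where $\mathfrak g_j$ is the Lie algebra of $G_j$. These objects depend only on $[b]_j$. The compact group $G_j$ preserves $T_j$, and hence also $T_j^\perp$. We call $b$ *reduced* if $b_j\perp T_{j-1}$ for $1\le j\le k$. Truncations of reduced curves are reduced.

**Lemma 3.1** *Let $c\sim_{k-1}p$, where $p\in\mathcal P_{k-1}(x)$ is reduced. Then $c\sim_kp+t^kv$ for some $v$ such that $p+t^kv$ is reduced. Consequently, there is a triangular mapping $R:\mathcal P_k(x)\to\mathcal P_k(x)$ such that $R(c)$ is reduced and $c\sim_kR(c)$ for all $c$.*

*Proof* After applying a frame, we have $[c]_{k-1}=p$. Write $c_k=v+\sum_{j<k}\xi_jp_j$ with $v\perp T_{k-1}$ and $\xi_j\in\mathfrak g_{j-1}$. Since $\xi_j$ annihilates $p_0,\dots,p_{j-1}$,
$$\exp(-t^{k-j}\xi_j)\,c(t)=c(t)-t^k\xi_jp_j+O(t^{k+1}).$$
Applying these frames in succession proves the first claim. To define $R$, apply the first claim to $[c]_1,\dots,[c]_k$ in turn, making one choice for each truncated curve. □

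The next lemma describes the group elements that nearly fix a point of a reduced curve. They need not depend on $t$ in any regular way.

**Lemma 3.2** *Let $k\ge0$ and let $b\in\mathcal P_k(x)$ be reduced. There are $\varepsilon,C>0$ such that, whenever $0<t<\varepsilon$, $g\in G$ and $r:=\|gb(t)-b(t)\|\le\varepsilon t^k$, we can write*
$$g=Eh,\qquad E=e^{\xi_0}\cdots e^{\xi_k},\qquad h\in G_k,\qquad \xi_j\in\mathfrak g_{j-1},\qquad\|\xi_j\|\le Crt^{-j}.\tag{3}$$
*Moreover, let $q$ be a polynomial curve in a representation of $G$ such that $G_j$ fixes $q_j$ for every $j<k$. Then, uniformly in $g$ and $t$,*
$$Eq(t)-q(t)=\sum_{j=0}^k\xi_jq(t)+O(r^2t^{-k}),\qquad \xi_jq(t)=t^j\xi_jq_j+O(rt).\tag{4}$$
*In particular, $Eq(t)-q(t)=O(r)$.*

*Proof* Put $w_j:=b_j+tb_{j+1}+\dots+t^{k-j}b_k$, $w_{k+1}:=0$ and $h_{-1}:=g$. Suppose that $h_{j-1}\in G_{j-1}$ satisfies
$$\|h_{j-1}w_j-w_j\|=O(rt^{-j}),\tag{5}$$
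as it does for $j=0$. As $\varepsilon\to0$, both $w_j$ and $h_{j-1}w_j$ tend to $b_j$, while $h_{j-1}$ stays in a compact set. Hence, for small $\varepsilon$, the element $h_{j-1}$ lies in any prescribed neighborhood of $G_j$ in $G_{j-1}$.

Fix a complement $\mathfrak m_j$ of $\mathfrak g_j$ in $\mathfrak g_{j-1}$. Then $h_{j-1}=e^{\xi_j}h_j$, where $h_j\in G_j$ and $\xi_j\in\mathfrak m_j$ is as small as we wish. Since $w_j=b_j+tw_{j+1}$,
$$h_{j-1}w_j-w_j=\xi_jb_j+t(h_jw_{j+1}-w_{j+1})+O\big(\|\xi_j\|(t+\|\xi_j\|)\big).$$
The first term on the right lies in $T_j$. The second lies in $T_j^\perp$, because $b$ is reduced. The mapping $\xi\mapsto\xi b_j$ is injective on $\mathfrak m_j$, so the error term can be absorbed when $\varepsilon$ is small. We obtain
$$\|\xi_j\|+t\|h_jw_{j+1}-w_{j+1}\|=O(rt^{-j}).$$
This bounds $\xi_j$ and gives (5) for $j+1$. Thus (3) holds with $h=h_k$.

The second formula in (4) holds because $\xi_jq_i=0$ for $i<j$. It shows that $\xi_jq(t)=O(r)$. The first formula then follows from
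$$Eq(t)-q(t)=\sum_je^{\xi_0}\cdots e^{\xi_{j-1}}(e^{\xi_j}-I)q(t)=\sum_j\big(I+O(rt^{-k})\big)\xi_jq(t).\qquad\square$$

As a consequence, an arbitrary sequence of group elements can be replaced by a frame.

**Lemma 3.3** *Let $a,c\in\mathcal P_k(x)$. If $g_nc(t_n)=a(t_n)+o(t_n^k)$ for some $t_n\downarrow0$ and $g_n\in G$, then $c\sim_ka$.*

*Proof* The case $k=0$ is trivial. For $k\ge1$, induction gives $c\sim_{k-1}a$. The hypothesis persists, with new $g_n$, when $c$ and $a$ are replaced by $\sim_k$-equivalent curves. By Lemma 3.1, we may therefore assume that $c=p+t^kv$ and $a=p+t^kw$, where $p\in\mathcal P_{k-1}(x)$ is reduced and $v,w\perp T_{k-1}$. Then
$$g_np(t_n)-p(t_n)=t_n^k(w-g_nv)+o(t_n^k).\tag{6}$$

Apply Lemma 3.2 to $p$, with $r=O(t_n^k)$. We get $g_n=E_nh_n$ with $E_n\to I$ and $h_n\in G_{k-1}$. Along a subsequence, $g_n\to h\in G_{k-1}$. By (4) with $q=p$, the left side of (6) is within $O(t_n^{k+1})$ of $T_{k-1}$. Hence $w-hv\in T_{k-1}$. Since also $w-hv\perp T_{k-1}$, we have $w=hv$, that is, $a=hc$. □

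We now prove the transfer principle under a lifting condition that does not involve $F$ or $W$.

**Theorem 3.1** *Let $x\in\Sigma\subset\Omega$ and $k\ge1$. Suppose that there is a triangular mapping $\Lambda:\mathcal P_k(x)\to\mathcal P_k(x)$ with the following property.*

(L) *If $c\in\mathcal P_k(x)$, $t_n\downarrow0$ and $y_n=c(t_n)+o(t_n^k)$, then for large $n$ there are $z_n\in\Sigma\cap Gy_n$ with $z_n=\Lambda(c)(t_n)+o(t_n^k)$.*

*Then the transfer principle of order $k$ holds for $\Sigma$ at $x$. Moreover, each $c\in\mathcal P_k(x)$ equals $[u\Lambda(c)]_k$ for some frame $u$. For every such frame, and every equivariant $F$ that is $H^k$ at $x$,*
$$J^kF(c)=\big[u\cdot J^kF_\Sigma(\Lambda(c))\big]_k.\tag{7}$$

*Proof* The frame exists by (L) with $y_n=c(t_n)$ and Lemma 3.3. Let $F$ be equivariant, and let $F_\Sigma$ be $H^k$ at $x$. We proceed in three steps.

*Step 1: reduced curves.* Let $b\in\mathcal P_k(x)$ be reduced. Choose a frame with $b=[u\Lambda(b)]_k$, and put $q:=[u\cdot J^kF_\Sigma(\Lambda(b))]_k$. We show by induction on $j=0,\dots,k$ that $G_j$ fixes $q_j$. Assume this for all indices below $j$.

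Take $t_n\downarrow0$ and any $y_n=[b]_j(t_n)+o(t_n^k)$. Apply (L) to the curve $[b]_j$, and write $u(t_n)z_n=g_ny_n$ with $g_n\in G$. Since $\Lambda$ and $J^kF_\Sigma$ are triangular,
$$g_ny_n=[b]_j(t_n)+o(t_n^j),\qquad g_nF(y_n)=u(t_n)F(z_n)=[q]_j(t_n)+o(t_n^j).$$
So Lemma 3.2 applies to $[b]_j\in\mathcal P_j(x)$ with $r=o(t_n^j)$, and $g_n=E_nh_n$ with $h_n\in G_j$. By the induction hypothesis and the last assertion of that lemma, $E_n$ moves $[q]_j(t_n)$ by $o(t_n^j)$. Hence
$$h_nF(y_n)=[q]_j(t_n)+o(t_n^j).\tag{8}$$

Now choose $y_n=[b]_j(t_n)$ exactly. Then $G_j$ fixes $y_n$, and hence it fixes $F(y_n)$. Thus (8) becomes
$$F([b]_j(t_n))=[q]_j(t_n)+o(t_n^j),\tag{9}$$
and the left side lies in $W^{G_j}$. It follows that all coefficients of $[q]_j$ lie in $W^{G_j}$, which completes the induction. Formula (9) also shows that $[q]_j$ depends only on $[b]_j$, and that $q_0=F(x)$.

Finally, take $j=k$ in (8), with $y_n=b(t_n)+o(t_n^k)$ arbitrary. Since $h_n\in G_k$ fixes $q$, we get $F(y_n)=q(t_n)+o(t_n^k)$. So (2) holds along $b$.

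*Step 2: arbitrary curves.* If (2) holds along $c$ with a polynomial $q$, then by equivariance it holds along $[uc]_k$ with the polynomial $[uq]_k$, for every frame $u$. By Lemma 3.1 and Step 1, (2) therefore holds along every $c\in\mathcal P_k(x)$ with a unique polynomial $J^kF(c)$, and
$$J^kF([uc]_k)=[u\cdot J^kF(c)]_k.\tag{10}$$
The points $z_n$ in (L) lie in $\Sigma$, so $J^kF(\Lambda(c))=J^kF_\Sigma(\Lambda(c))$. Together with (10), this proves (7).

*Step 3: triangularity.* Let $[c]_j=[\tilde c]_j$. Put $b:=R(c)$, $\tilde b:=R(\tilde c)$, $q:=J^kF(b)$ and $\tilde q:=J^kF(\tilde b)$. Then $[b]_j=[\tilde b]_j$, so $[q]_j=[\tilde q]_j$ by Step 1.

Choose frames with $c=[ub]_k$ and $\tilde c=[\tilde u\tilde b]_k$. The element $\tilde u(t)^{-1}u(t)$ moves $[b]_j(t)$ by $O(t^{j+1})$. Since $G_i$ fixes $q_i$ for all $i\le j$, Lemma 3.2 shows that it also moves $[q]_j(t)$ by $O(t^{j+1})$. Hence $[uq]_j=[\tilde u\tilde q]_j$. By (10), $J^kF$ is triangular. □

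Our main result identifies the cross-sections for which the transfer principle holds.

**Theorem 3.2** *Let $G$ act properly on $\Omega$, let $\Sigma$ be a cross-section with normal form mapping $\gamma$, and let $x\in\Sigma$.*

*(a) For each $k\ge1$, the transfer principle of order $k$ holds at $x$ if and only if $\gamma$ is $H^k$ at $x$. In that case, (7) holds with $\Lambda=J^k\gamma$.*

*(b) If $\Sigma$ is convex and $\gamma$ is Lipschitz near $x$, then the transfer principle of every order holds at $x$.*

*(c) Suppose that $G$ is compact, $\Omega=V$, and $\Sigma$ is closed and convex. Then the transfer principle of every order holds at $x$ if and only if $\gamma$ is Lipschitz near $x$.*

*Proof* (a) If $\gamma$ is $H^k$ at $x$, then (L) holds with $\Lambda=J^k\gamma$ and $z_n=\gamma(y_n)$. Conversely, $\gamma$ is equivariant when $G$ acts trivially on the target, and its restriction to $\Sigma$ is the identity.

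(b) Let $\kappa$ be a Lipschitz constant of $\gamma$ near $x$, and put $L:=\operatorname{span}(\Sigma-\Sigma)$. We first show that
$$\|v\|\le\kappa\operatorname{dist}(v,\mathfrak ga)\qquad\text{for all }v\in L\text{ and all }a\in\Sigma\text{ near }x.\tag{11}$$
If $a$ is in the relative interior of $\Sigma$ and $\xi\in\mathfrak g$, then for small $s>0$,
$$s\|v\|=\|\gamma(a+sv)-\gamma(e^{s\xi}a)\|\le\kappa\|a+sv-e^{s\xi}a\|.$$
Hence $\|v\|\le\kappa\|v-\xi a\|$. The relative interior is dense in $\Sigma$, so this inequality extends to all $a\in\Sigma$ near $x$. This proves (11).

Fix a polynomial curve $c$ through $x$. By (a) and the Lipschitz continuity of $\gamma$, it suffices to find, for each $j\ge0$, a curve $p\in\mathcal P_j(x)$ with values in $x+L$ such that
$$\gamma(c(t))=p(t)+O(t^{j+1})\qquad(t\downarrow0).\tag{12}$$
For $j=0$, take $p=x$. Suppose that $\tilde p$ works for $j-1$. Let $v\in L$ be a cluster point of the bounded function $t^{-j}(\gamma(c(t))-\tilde p(t))$ as $t\downarrow0$, and put $p:=\tilde p+t^jv$. Choose a reduced $b\in\mathcal P_j(x)$ with $b\sim_jc$, and set
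$$a(t):=\gamma(b(t)),\qquad\rho(t):=t^{-j}\|p(t)-a(t)\|.$$
Since $\gamma$ is invariant and Lipschitz near $x$, we have $a(t)=\gamma(c(t))+O(t^{j+1})$. Thus $\rho$ is continuous for small $t>0$, and $\liminf_{t\downarrow0}\rho(t)=0$. It remains to prove that $\rho(t)=O(t)$.

Write $a(t)=g_tb(t)$ with $g_t\in G$. Since $\liminf\rho=0$, Lemma 3.3 gives a frame $u$ with $p=ub+O(t^{j+1})$. The element $g_t^{-1}u(t)$ moves $b(t)$ by $r=O(t^j(\rho(t)+t))$. Whenever $t$ and $\rho(t)$ are small enough, (3) and (4) with $q=b$ give
$$\operatorname{dist}\big(g_t^{-1}u(t)b(t)-b(t),\ \mathfrak gb(t)\big)=O(r^2t^{-j}).$$
Multiplying by $g_t$ and using $g_t\mathfrak gb(t)=\mathfrak ga(t)$, we obtain
$$\operatorname{dist}\big(p(t)-a(t),\ \mathfrak ga(t)\big)=O\big(t^j(t+\rho(t)^2)\big).$$
Now $p(t)-a(t)\in L$. By (11), there are $C,\delta>0$ such that
$$t\le\delta\ \text{ and }\ \rho(t)\le\delta\quad\Longrightarrow\quad\rho(t)\le C\big(t+\rho(t)^2\big).$$
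Decrease $\delta$ so that $C\delta\le\frac12$. The conclusion then implies $\rho(t)\le2Ct$. Hence $\rho$ omits the value $\delta$ on some interval $(0,t_0)$. Since $\rho$ is continuous and $\liminf\rho=0$, we have $\rho<\delta$ on this whole interval. Therefore $\rho(t)\le2Ct$ for all small $t>0$, which proves (12).

(c) Sufficiency is (b). For necessity, we first show that $\gamma$ is semialgebraic.

The complement of $V^\circ$ is a finite union of sets $GV^K$, where $K$ is a nonprincipal stabilizer. So $V^\circ$ is semialgebraic. The projection $\Sigma\to V/G$ is a continuous closed bijection, and hence a homeomorphism. Thus $\Sigma\cap V^\circ$ is relatively open and dense in $\Sigma$, and it is a manifold without boundary, necessarily of dimension $\dim\Sigma$. By invariance of domain, it is open in $\operatorname{aff}\Sigma$. It is also closed in the semialgebraic set $V^\circ\cap\operatorname{aff}\Sigma$, so it is a union of connected components of that set. It is therefore semialgebraic, and so are its closure $\Sigma$ and the graph of $\gamma$.

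Suppose that the transfer principle of every order holds at $x$, but $\gamma$ is not Lipschitz near $x$. Then $(x,x,0)$ lies in the closure of the semialgebraic set
$$\{(y,z,s):y\ne z,\ \|y-z\|\le s\|\gamma(y)-\gamma(z)\|\}.$$
Select an analytic curve $(y(t),z(t),s(t))$ that starts at $(x,x,0)$ and lies in this set for small $t>0$. Let $k\ge1$ be the order of vanishing of $y-z$. By (a), $\gamma$ is $H^k$ at $x$. Since $[y]_{k-1}=[z]_{k-1}$, triangularity gives $\gamma(y(t))-\gamma(z(t))=O(t^k)$. As $s(t)\to0$, it follows that $y(t)-z(t)=o(t^k)$, a contradiction. □

Neither hypothesis in (b) can be dropped.

**Example 3.1** (a) Let $O(3)$ act on symmetric $3\times3$ matrices by conjugation, and put
$$Y(\alpha,\beta):=\begin{bmatrix}\alpha&\beta&\beta\\\beta&0&\beta\\\beta&\beta&-\alpha\end{bmatrix},\qquad\Sigma:=\{\tau I+Y(\alpha,\beta):\tau,\beta\in\mathbb R,\ \alpha\ge0\}.$$
The orbits of traceless matrices $Y$ are parametrized by $P=\frac12\operatorname{tr}Y^2$ and $D=\det Y$, subject to $4P^3\ge27D^2$. For $Y(\alpha,\beta)$, we have $P=\alpha^2+3\beta^2$ and $D=2\beta^3$. Each admissible pair $(P,D)$ arises from exactly one pair $(\alpha,\beta)$ with $\alpha\ge0$. So the closed convex cone $\Sigma$ is a cross-section.

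The invariant function $F(X):=\big(\frac12\det(X-\frac13(\operatorname{tr}X)I)\big)^{1/3}$ restricts to the linear function $\beta$ on $\Sigma$. However,
$$F\big(Y(1,0)+t\operatorname{Diag}(1,-2,1)\big)=(t-t^3)^{1/3}.$$
Thus the transfer principle fails at $Y(1,0)$ for every order.

(b) Let $SO(2)$ act on $\mathbb R^2$, and take the nonconvex cross-section $\Sigma:=\{(s,s^{3/2}):s\ge0\}$. Then $\gamma$ is Lipschitz near $0$, but $\gamma(t,0)=(t,t^{3/2})+O(t^2)$ as $t\downarrow0$. By Theorem 3.2(a), the transfer principle of order two fails at $0$.

A compact group need not have a continuous normal form mapping. There is nevertheless a transfer principle for every compact group, modeled on the reduction of invariant polynomials by Luna and Richardson [20].

**Theorem 3.3** *Let $G$ be compact, let $\Omega=V$, and let $K$ be a principal stabilizer. Then the transfer principle of every order holds for $\Sigma:=V^K$ at each of its points.*

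*Proof* Use a $G$-invariant inner product. We first recall the classical argument for the identity
$$\operatorname{dist}(a,\Sigma\cap Gy)=\operatorname{dist}(a,Gy)\qquad(a\in\Sigma,\ y\in V).\tag{13}$$
Put $d:=\dim G/K$. On the nonempty open subset $\Sigma\cap V^\circ$ of $\Sigma$, we have $G_a=K$, and hence $\Sigma^\perp\subset\mathfrak ga$. So the algebraic condition $\dim(\Sigma^\perp+\mathfrak ga)\le d$ holds on all of $\Sigma$. Consequently, $(\mathfrak ga)^\perp\subset\Sigma$ on the dense subset of $\Sigma$ where $\dim\mathfrak ga=d$. For such $a$, a point of $Gy$ nearest to $a$ is orthogonal to $\mathfrak ga$, so it lies in $\Sigma$. Continuity in $a$ gives (13).

Let $x\in\Sigma$ and $c\in\mathcal P_k(x)$. We choose $a_1,\dots,a_k\in\Sigma$ successively, with $a_j$ depending only on $[c]_j$, so that $x+ta_1+\dots+t^ja_j\sim_jc$. Let $p$ be the curve obtained at stage $j-1$, starting from $p=x$. By (13), there are $z(t)\in\Sigma\cap G[c]_j(t)$ with $z(t)-p(t)=O(t^j)$. By Lemma 3.3, any cluster point of $t^{-j}(z(t)-p(t))$ can serve as $a_j$.

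This defines a triangular mapping $\Lambda$ such that $\Lambda(c)$ has values in $\Sigma$ and $\Lambda(c)\sim_kc$. Property (L) follows from (13), and Theorem 3.1 applies. □

## 4 Circular Cone Functions and Spectral Operators

We return to circular cones. Given a polynomial curve $c=(\alpha,\beta)$ in $\mathbb R\times\mathbb R^{m-1}$, factor $\beta=\varrho\,\omega$ as follows. If $\beta=t^l\tilde\beta$ with $\tilde\beta(0)\ne0$, put $\varrho:=t^l\|\tilde\beta\|$ and $\omega:=\tilde\beta/\|\tilde\beta\|$. If $\beta\equiv0$, put $\varrho:=0$ and $\omega:=\omega_0$. Both factors are analytic near $0$.

**Theorem 4.1** *Let $f:\mathbb R\to\mathbb R$, $x\in\mathbb R^m$ and $k\ge1$. The following statements are equivalent.*

*(a) $f^{\mathcal L_\theta}$ is $H^k$ at $x$.*

*(b) $f$ is $H^k$ at $\lambda_1(x)$ and at $\lambda_2(x)$.*

*(c) For $i=1,2$, there are polynomials $P_i^\pm$ with $P_i^\pm(0)=f(\lambda_i(x))$ such that $f(\lambda_i(x)\pm t)=P_i^\pm(t)+o(t^k)$ as $t\downarrow0$.*

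*In this case, for $c=(\alpha,\varrho\,\omega)\in\mathcal P_k(x)$,*
$$J^kf^{\mathcal L_\theta}(c)=\Big[\big(\phi_1\sin^2\theta+\phi_2\cos^2\theta,\ \ (\phi_2-\phi_1)\sin\theta\cos\theta\;\omega\big)\Big]_k,\tag{14}$$
*where $\phi_1:=J^kf([\alpha-\varrho\cot\theta]_k)$ and $\phi_2:=J^kf([\alpha+\varrho\tan\theta]_k)$.*

*Proof* (a) ⇒ (c). We have $f^{\mathcal L_\theta}(x_1\pm t,x_2)=\sum_if(\lambda_i(x)\pm t)u_x^{(i)}$, and the two vectors $u_x^{(i)}$ are linearly independent.

(c) ⇒ (b). Up to an error $o(|s-\lambda_i(x)|^k)$, the function $f(s)$ equals a continuous function with one polynomial piece on each side of $\lambda_i(x)$. That function is locally Lipschitz, and a polynomial curve stays in one piece for small $t\ge0$. So it is $H^k$ at $\lambda_i(x)$. The error contributes only $o(t_n^k)$ to (2).

(b) ⇒ (a). On the half-plane $\Sigma$ of Example 2.1(a), the functions $\lambda_i$ are linear and the vectors $u^{(i)}$ can be taken constant. By (1), the restriction of $f^{\mathcal L_\theta}$ to $\Sigma$ is $H^k$ at $\gamma(x)$. Now apply Theorem 3.2(b).

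Formula (14) follows by evaluating (1) at $c(t)$ for small $t>0$. □

For $k=2$, this recovers [3, Theorem 3.3], and (14) combines the three cases of that theorem. The generator may also couple the spectral values.

**Theorem 4.2** *Let $\varphi:\mathbb R^m\to\mathbb R^m$ commute with permutations of the coordinates. On a Euclidean Jordan algebra of rank $m$, for instance the symmetric or Hermitian $m\times m$ matrices, define*
$$\Phi\Big(\sum_i\mu_ie_i\Big):=\sum_i\varphi_i(\mu)e_i$$
*for all Jordan frames $(e_i)$ and all $\mu\in\mathbb R^m$. For each $k\ge1$, the operator $\Phi$ is $H^k$ at $X$ if and only if $\varphi$ is $H^k$ at the vector of eigenvalues of $X$. The same holds for spectral operators of rectangular matrices [7], with singular values and signed permutations in place of eigenvalues and permutations.*

*Proof* The operator $\Phi$ is well defined because $\varphi$ commutes with permutations, so that $\mu_i=\mu_j$ implies $\varphi_i(\mu)=\varphi_j(\mu)$. It is equivariant under the product of the automorphism groups of the simple factors. The cross-section of Example 2.1(b) lies in the span of one Jordan frame, and the restriction of $\Phi$ to this span is $\varphi$. Necessity follows by restriction, and sufficiency follows from Theorem 3.2(b). For rectangular matrices, use the two-sided orthogonal or unitary action and the subspace of real diagonal matrices. □

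Theorem 3.2(b) applies in the same way to Example 2.1(c) and (d). For instance, suppose that $F(QX)=QF(X)$ for all orthogonal $Q$. Then $F$ is $H^k$ at a possibly singular square matrix $X$ if and only if its restriction to the positive semidefinite cone is $H^k$ at $(X^TX)^{1/2}$.

## 5 Higher-Order Tangent Sets

**Definition 5.1** For $x\in S\subset V$, the *outer tangent set of order $k$* is
$$\mathcal T_S^k(x):=\Big\{c\in\mathcal P_k(x):\liminf_{t\downarrow0}t^{-k}\operatorname{dist}(c(t),S)=0\Big\}.$$
The *inner* tangent set $\mathcal T_S^{i,k}(x)$ is defined with a limit in place of the lower limit.

For $k=2$, the curve $x+td+\frac12t^2w$ belongs to one of these sets exactly when $w$ belongs to the corresponding second-order tangent set of [2] in the direction $d$. The next theorem carries the distance argument used in [8] for spectral sets of symmetric matrices over to our setting.

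**Theorem 5.1** *Let $\Sigma$ be a convex cross-section, let $S\subset\Omega$ be invariant, and let $\gamma$ be Lipschitz near $x\in S\cap\Sigma$. Then, for every $k\ge1$,*
$$\mathcal T^k_S(x)=\{c\in\mathcal P_k(x):J^k\gamma(c)\in\mathcal T^k_{S\cap\Sigma}(x)\}.$$
*The same formula holds for the inner tangent sets.*

*Proof* For $y$ near $x$, the Lipschitz bound gives $\operatorname{dist}(\gamma(y),S\cap\Sigma)\le\kappa\operatorname{dist}(y,S)$. Since $y=g\gamma(y)$ with $g$ in a fixed compact set, we also have $\operatorname{dist}(y,S)\le C\operatorname{dist}(\gamma(y),S\cap\Sigma)$. By Theorem 3.2, $\gamma(c(t))=J^k\gamma(c)(t)+o(t^k)$. Taking $y=c(t)$ proves both formulas. □

Second-order tangent sets were computed from the parabolic derivative of the projection in [3] for the circular cone, and in [21] for the second-order cone complementarity set. That method now works at every order. The hypothesis below holds for circular cones, symmetric cones, and the balls of the nuclear and spectral norms.

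**Theorem 5.2** *In a normal decomposition system, let $S$ be a nonempty closed convex invariant set such that $S\cap\Sigma$ is polyhedral. Then the projection $\Pi_S$ is $H^k$ everywhere, for every $k\ge1$. If $M$ is the graph of the normal cone mapping of $S$, then for all $(y,z)\in M$,*
$$\mathcal T^{i,k}_M(y,z)=\mathcal T^k_M(y,z)=\{(c,d)\in\mathcal P_k(y)\times\mathcal P_k(z):J^k\Pi_S(c+d)=c\}.$$

*Proof* The mapping $\Pi_S$ is equivariant. For $a\in\Sigma$, we have $\|a-\gamma(\Pi_S(a))\|\le\|a-\Pi_S(a)\|$, so $\Pi_S(a)\in\Sigma$ by uniqueness of the nearest point. Hence $\Pi_S=\Pi_{S\cap\Sigma}$ on $\Sigma$. The latter projection is Lipschitz and piecewise affine, and a polynomial curve stays in one polyhedral piece for small $t\ge0$. So it is $H^k$, and Theorem 3.2(b) gives the first claim.

The set $M$ is the zero set of the Lipschitz mapping $\Delta(v,w):=\Pi_S(v+w)-v$. Moreover, $(v+\Delta(v,w),\,w-\Delta(v,w))\in M$ for all $v,w$. Thus the distance to $M$ is bounded above and below by positive multiples of $\|\Delta\|$. The formula follows from
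$$\Delta(c(t),d(t))=J^k\Pi_S(c+d)(t)-c(t)+o(t^k).\qquad\square$$

## 6 Conclusions

The equivalence found in [3] for circular cone functions at order two holds at every order and for every angle. It holds for all equivariant mappings of a proper linear action whenever the cross-section is convex and the normal form mapping is locally Lipschitz. For compact groups and closed convex cross-sections, the Lipschitz condition is exactly what the transfer principle of all orders requires. These results concern expansions along curves. They have no unconditional analogue for second-order Fréchet differentiability, as [3, Example 5.1] shows. We leave open whether, in Theorem 3.2(c), it suffices to test the orders up to an explicit bound depending only on $\dim V$.

## References

1. Ben-Tal, A., Zowe, J.: Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems. Math. Program. **24**, 70–91 (1982)
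2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Zhou, J., Tang, J., Chen, J.-S.: Parabolic second-order directional differentiability in the Hadamard sense of the vector-valued functions associated with circular cones. J. Optim. Theory Appl. **172**, 802–823 (2017)
4. Torki, M.: Second-order directional derivatives of all eigenvalues of a symmetric matrix. Nonlinear Anal. **46**, 1133–1150 (2001)
5. Zhang, L., Zhang, N., Xiao, X.: On the second-order directional derivatives of singular values of matrices and symmetric matrix-valued functions. Set-Valued Var. Anal. **21**, 557–586 (2013)
6. Kang, S., Yang, H.: Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103 (2026)
7. Ding, C., Sun, D., Sun, J., Toh, K.-C.: Spectral operators of matrices. Math. Program. **168**, 509–531 (2018); arXiv:1401.2269
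8. Mohammadi, A., Sarabi, E.: Parabolic regularity of spectral functions. arXiv:2301.04240 (2023)
9. Ding, C., Sarabi, E., Wang, S.: Twice epi-differentiability of spectral functions and its applications. arXiv:2602.05357 (2026)
10. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
11. Alekseevsky, D., Kriegl, A., Losik, M., Michor, P.W.: Lifting smooth curves over invariants for representations of compact Lie groups. Transform. Groups **5**, 103–110 (2000)
12. Kriegl, A., Losik, M., Michor, P.W., Rainer, A.: Lifting smooth curves over invariants for representations of compact Lie groups, III. J. Lie Theory **16**, 579–600 (2006)
13. Lewis, A.S.: Group invariance and convex matrix analysis. SIAM J. Matrix Anal. Appl. **17**, 927–949 (1996)
14. Lim, Y., Kim, J., Faybusovich, L.: Simultaneous diagonalization on simple Euclidean Jordan algebras and its applications. Forum Math. **15**, 639–644 (2003)
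15. Araki, H., Yamagami, S.: An inequality for Hilbert–Schmidt norm. Commun. Math. Phys. **81**, 89–96 (1981)
16. Williamson, J.: On the algebraic problem concerning the normal forms of linear dynamical systems. Am. J. Math. **58**, 141–163 (1936)
17. Bredon, G.E.: Introduction to Compact Transformation Groups. Academic Press, New York (1972)
18. Onishchik, A.L., Vinberg, E.B.: Lie Groups and Algebraic Groups. Springer, Berlin (1990)
19. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
20. Luna, D., Richardson, R.W.: A generalization of the Chevalley restriction theorem. Duke Math. J. **46**, 487–496 (1979)
21. Chen, J.-S., Ye, J.J., Zhang, J., Zhou, J.: Exact formula for the second-order tangent set of the second-order cone complementarity set. SIAM J. Optim. **29**, 2986–3011 (2019)
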